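# Independent Component Analysis of Resonant Periodic Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent component analysis of periodic signals with pairwise incommensurable periods. The frequencies may satisfy any number of integer relations, so the sources can be far from jointly independent. We prove that the limiting empirical distribution of their noisy mixture still determines the mixing matrix, for a class of waveforms that contains all real-analytic functions and all step functions. No genericity or kurtosis condition is needed. We also show that no fixed number of moments suffices, even for four sources, and that identifiability can fail for unbounded waveforms.

## 1. Introduction

Independent Component Analysis (ICA) seeks a nonsingular $d\times d$ matrix $A$ from observations

$$x(t)=As(t)+\epsilon(t),\qquad t=1,2,\dots, \tag{1}$$

where $s$ is an unknown source signal and the $\epsilon(t)$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ unknown and possibly zero. Methods based on time lags (Belouchrani et al., 1997) use the order of the observations. ICA uses only their empirical distribution. For mutually independent non-Gaussian sources, the distribution of $As$ determines $A$ up to the order and scale of its columns (Comon, 1994).

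The usual demonstrations of ICA, however, use periodic signals. Kirimoto et al. (2011) and Forootan and Kusche (2013) analyzed fourth-order methods for sinusoids. Huang, György and Szepesvári (2015) developed a general deterministic theory, whose Example 2.5 concerns periodic sources with pairwise irrational period ratios. Their recovery theorem also requires the empirical moments of the sources to be close to those of a product measure.

Irrational ratios do not ensure this. Frequencies such as $\omega_1,\omega_2,\omega_1+\omega_2,2\omega_1-\omega_2$, which arise from intermodulation, give sources that are only pairwise independent. With smooth waveforms, their joint law lives on a two-dimensional surface. We therefore ask: *is pairwise incommensurability by itself enough for the empirical distribution to determine $A$?*

Known relaxations of independence do not settle the question. Schell (2023) treats small violations of an identifiable model. Mesters and Zwiernik (2024) assume zero patterns in a cumulant tensor that frequency relations can destroy. Bounded component analysis (Cruces, 2010) assumes that the convex hull of the source support is a box, which also fails here. Behr and Munk (2015) assume a known finite alphabet. The closest result is due to Ribot, Seigal and Zwiernik (2025), who prove identifiability for pairwise mean independent sources with a sufficiently general cumulant tensor. It does not say which periodic sources are sufficiently general, and we will construct ones that are degenerate at every order up to any given bound.

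In this paper we answer the question positively for every choice of analytic waveforms, step waveforms, and piecewise combinations of them. The main idea is that the velocity field of periodic sources is a harmonic vector field for their limiting distribution, so it can be recovered without the time order. Step waveforms have no velocity, and for them we use an integrality argument.

Section 2 defines the problem and Section 3 states the results. Section 4 develops the identifiability argument, and Section 5 constructs the counterexamples. Auxiliary results are proved in the Appendix.

### 1.1. Notation

We write $[d]=\{1,\dots,d\}$ and $\mathbb T=\mathbb R/\mathbb Z$. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbb R^I=\operatorname{span}\{e_i:i\in I\}$. The Jacobian matrix of $P$ is $DP$, and $\mathcal H^r$ is $r$-dimensional Hausdorff measure. Equality in distribution is written $\overset{d}{=}$. Step functions have finitely many steps per period.

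## 2. The ICA Problem for Periodic Sources

Let $s_i(t)=f_i(\omega_it)$, with a 1-periodic *waveform* $f_i$ and a frequency $\omega_i>0$. The period 1 need not be minimal.

**Assumption 2.1.**

(i) Each $f_i$ is continuous almost everywhere and is not almost everywhere constant.

(ii) The ratio $\omega_i/\omega_j$ is irrational for $i\ne j$.

(iii) The number 1 is not a rational combination of the $\omega_i$.

Condition (iii) excludes aliasing. It holds for all but countably many choices of the sampling step.

Choose a basis $\alpha=(\alpha_1,\dots,\alpha_k)$ of the additive group generated by the frequencies, and write $\omega_i=a_i^\top\alpha$ with $a_i\in\mathbb Z^k$. The $a_i$ span $\mathbb R^k$, are pairwise non-parallel, and satisfy the same rational relations as the $\omega_i$. Define

$$S=\big(f_i(a_i^\top\theta)\big)_{i\in[d]},\qquad\theta\text{ uniform on }\mathbb T^k. \tag{2}$$

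**Proposition 2.2.** *Almost surely, the empirical distribution of $x(1),\dots,x(T)$ converges weakly to the law of $AS+\epsilon$, where $\epsilon\sim\mathcal N(0,\Sigma)$ is independent of $S$. The phases $a_i^\top\theta \bmod 1$ are uniform and pairwise independent.*

We call this the *limit law*. Source $i$ is *resonant* if $\omega_i$ is a rational combination of the other frequencies.

**Example 2.3.** Take four cosine waves with $\omega_4=\omega_1+\omega_2+\omega_3$ and no further relation. Then $\mathbb E[S_1S_2S_3S_4]=1/8$. Hence the moment distance $D_4$ of Huang et al. (2015) between the law of $S$ and any centered product measure is at least $1/8$.

**Definition 2.4.** A *piece* is a real-analytic function on $\mathbb R$ with 1-periodic derivative. A *ramp* is a non-constant affine piece. A waveform is *piecewise regular* if a period can be cut into finitely many intervals, on the interior of each of which it agrees with a piece.

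**Assumption 2.5.** All waveforms are bounded, and those of the resonant sources are piecewise regular. The resonant sources that contain a ramp have rationally independent frequencies.

**Remark 2.6.** The assumption allows any number of analytic or step waveforms, and of clipped, gated or rectified sinusoids, with arbitrary frequency relations. The condition on ramps is automatic if at most two sources contain one, for instance a sawtooth and a triangle wave.

## 3. Main Results

**Theorem 3.1.** *Suppose that two models $(A,\Sigma,s)$ and $(\tilde A,\tilde\Sigma,\tilde s)$ satisfy Assumptions 2.1 and 2.5 and have the same limit law. Then $\tilde\Sigma=\Sigma$, and $\tilde A=A\Pi\Lambda$ for a permutation matrix $\Pi$ and a nonsingular diagonal matrix $\Lambda$.*

The waveforms, the frequencies and the relations among the frequencies are all unknown, and may differ between the two models.

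The next theorem shows that the moments of any fixed order can be insufficient, and that Assumption 2.5 cannot simply be removed. Let $H=I_4-\frac12\mathbf 1\mathbf 1^\top$. This matrix is orthogonal and all its entries are $\pm\frac12$, so $A$ and $AH$ have no column direction in common.

**Theorem 3.2.** *Let $d=4$, let $1,\omega_1,\omega_2,\omega_3$ be rationally independent, and let $\omega_4=\omega_1+\omega_2+\omega_3$.*

*(a) For every $m\ge4$ there are step waveforms for which $S$ and $HS$ have the same mixed moments of all degrees up to $m$.*

*(b) There are unbounded waveforms satisfying Assumption 2.1, with $S$ sub-Gaussian, for which $S\overset d=HS$.*

*In both cases every $S_i$ has mean zero and fourth cumulant $-2$.*

**Remark 3.3.** Theorem 3.1 applies to the sources in (a), so the limit law distinguishes $A$ from $AH$. Yet the limiting moments used by HKICA (Hsu and Kakade, 2013), DICA (Huang et al., 2015), or any other method of order at most $m$ are identical for the two matrices.

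## 4. Identifying the Mixing Matrix

### 4.1. Reduction to an Orthogonal Matrix

Since $S$ is bounded,

$$\lambda^{-2}\log\mathbb E\,e^{\lambda u^\top(AS+\epsilon)}\to\tfrac12u^\top\Sigma u\qquad(\lambda\to\infty).$$

Thus $\Sigma=\tilde\Sigma$, and dividing characteristic functions gives $AS\overset d=\tilde A\tilde S$. Center the sources and scale them to unit variance, absorbing the scales into the mixing matrices. By pairwise independence, both source covariances are the identity. Therefore

$$US\overset d=\tilde S,\qquad U=\tilde A^{-1}A\ \text{ orthogonal}. \tag{3}$$

We must show that (3) forces $U$ to be a signed permutation matrix.

Call $U$ *reducible* if it maps some $\mathbb R^I$, with $\emptyset\ne I\ne[d]$, onto a coordinate subspace. It then does the same to the complementary subspace. In particular, for $d\ge2$, a row or column with a single nonzero entry makes $U$ reducible. In the rest of this section we assume (3) and $d\ge2$.

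**Lemma 4.1.** *If either family has a non-resonant source, then $U$ is reducible.*

**Lemma 4.2.** *If all waveforms in both families are step functions, then $U$ is a signed permutation matrix.*

The reason for Lemma 4.2 is that each source can jump while the others stay fixed. The group generated by differences of source values therefore splits along both coordinate systems. The proof is a variant of Eichler's (1952) uniqueness theorem for orthogonal decompositions of lattices.

### 4.2. Rigidity of the Analytic Pieces

**Definition 4.3.** A *resonant map* is a map $P:\mathbb R^k\to\mathbb R^d$ of the form $P_i(\theta)=p_i(a_i^\top\theta)$, where the $p_i$ are non-constant pieces, the $a_i\in\mathbb Z^k$ are pairwise non-parallel, and any $d-1$ of the $a_i$ span $\mathbb R^k$.

Equality of laws gives a local change of variables between two such maps.

**Lemma 4.4.** *Suppose that $U$ is irreducible, all sources are resonant, and some waveform is not a step function. Then there are resonant maps $P,Q:\mathbb R^k\to\mathbb R^d$, built from the pieces and integer vectors of $S$ and $\tilde S$ respectively, and an analytic diffeomorphism $\Phi$ between connected open subsets of $\mathbb R^k$, such that*

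$$Q\circ\Phi=UP,\qquad\det D\Phi\text{ is constant}. \tag{4}$$

The central step is the following.

**Proposition 4.5.** *Let $P,Q$ be resonant maps, let $U$ be orthogonal, and let $\Phi$ be as in (4). Then $\Phi$ is affine. If $p_i$ is not a ramp, column $i$ of $U$ has exactly one nonzero entry.*

*Proof of Theorem 3.1.* We use induction on $d$, the case $d=1$ being trivial. Both assumptions pass to subfamilies of sources. Hence, if $U$ is reducible, we can apply the induction hypothesis to its two blocks.

Suppose that $U$ is irreducible. By Lemma 4.1 all sources are resonant, and by Lemma 4.2 some waveform is not a step function. Take $P,Q,\Phi$ from Lemma 4.4. The $a_i$ are linearly dependent, so by Assumption 2.5 some $p_i$ is not a ramp. Proposition 4.5 now contradicts irreducibility. ∎

**Remark 4.6.** The mechanism is easiest to see when (2) is a smooth embedding of the torus. Step 3 of Appendix A.5 shows that the constant fields $\partial_v$, $v\in\mathbb R^k$, are exactly the tangent fields that preserve the law of $X=AS$ and are locally gradients in the whitened metric. They are thus determined by that law. So are the matrices

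$$M(v)=\mathbb E[\partial_vX\,\partial_vX^\top]=A\operatorname{diag}\Big((a_i^\top v)^2\int_0^1 f_i'^2\Big)A^\top .$$

The columns of $A$ are eigenvectors of $M(\phi)M(\psi)^{-1}$, with eigenvalues $(a_i^\top\phi/a_i^\top\psi)^2$. This is the form of the HKICA eigenproblem, with the frequency vectors in place of the columns of $A$. Pairwise incommensurability is exactly what makes these eigenvalues distinct for almost all $\phi,\psi$.

## 5. Sources That Moments Cannot Separate

For the frequencies of Theorem 3.2, the phases $\chi_1,\chi_2,\chi_3$ are independent and uniform, and $\chi_4=\chi_1+\chi_2+\chi_3 \bmod 1$. The next lemma lets each source simulate private coin tosses. It is an explicit case of the purification principle of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 5.1.** *Let $W=(w_1(\chi_1),\dots,w_4(\chi_4))$ for step functions $w_i$. For each $i$ and each $t\in(0,1)$ there is a step function $b$ such that $b(\chi_i)$ is Bernoulli$(t)$ and independent of $W$.*

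We can append the coin to $w_i$ and repeat. This gives every source as many coins as we wish, all mutually independent and independent of the initial $W$.

*Proof of Theorem 3.2.* We start from the classical parity distribution. Let $Z$ be uniform on the eight vectors in $\{\pm1\}^4$ whose coordinates have product 1. The matrix $H$ exchanges $\pm\mathbf1$ and fixes the other six vectors. Hence the law of $Z+3G$, with $G$ an independent standard Gaussian vector, is invariant under $H$. Its coordinates have mean zero and fourth cumulant $-2$.

We first realize a partly erased copy of $Z$. For $i\le3$, let $W_i=1$ if $\chi_i$ is within $1/12$ of $0$, let $W_i=-1$ if it is within $1/12$ of $1/2$, and let $W_i=0$ otherwise. Put $R=\operatorname{sign}\cos(2\pi\chi_4)$.

If $W_1,W_2,W_3$ are all nonzero, then $R=W_1W_2W_3$ almost surely. If some $W_i=0$, shifting $\chi_i$ by $1/2$ preserves $(W_1,W_2,W_3)$ and reverses $R$, so $R$ is conditionally a fair sign. Let $W_4$ be $R$ times a Bernoulli$(1/3)$ coin of source 4. Then

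$$W\overset d=(\xi_iZ_i)_{i\in[4]},\qquad\xi_i\text{ i.i.d. Bernoulli}(1/3)\text{, independent of }Z.$$

Next, the minimum of the densities of $\mathcal N(1,9)$ and $\mathcal N(-1,9)$ has integral $\mathbb P(|G_1|>1/3)>2/3$. Normalize this minimum to a probability measure $\lambda_0$. There are then probability measures $\lambda_{\pm1}$ with

$$\mathcal N(z,9)=\tfrac23\lambda_0+\tfrac13\lambda_z,\qquad z=\pm1.$$

If, given $W$, we draw the $S_i$ independently from $\lambda_{W_i}$, then $S\overset d=Z+3G$.

For (b), give each source a sequence of fair coins, and use them as the binary digits of a uniform variable $V_i$. Let $f_i(\chi_i)$ be the quantile function of $\lambda_{W_i}$ evaluated at $V_i$. As a function of $\chi_i$, the variable $V_i$ is a uniform limit of step functions. Quantile functions have countably many discontinuities, so $f_i$ is continuous almost everywhere.

For (a), replace each $\lambda_w$ by a finitely supported probability measure with the same first $m$ moments, using Gaussian quadrature. Finitely many coins suffice to sample these measures, so the waveforms are step functions. By conditional independence, the mixed moments of degree at most $m$ remain those of $Z+3G$. ∎

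## 6. Conclusions

For analytic and step waveforms, pairwise incommensurability is enough for ICA, however many relations the frequencies satisfy. The information that identifies the mixing matrix can lie beyond any given number of moments.

Our results concern identifiability, and we give no convergence rate or polynomial-time algorithm. We also do not know whether Theorem 3.1 holds for all bounded waveforms. In particular, triangle or sawtooth waves whose frequencies are rationally dependent among themselves are not covered.

## Appendix A. Proofs

### A.1. Proposition 2.2 and Lemma 4.1

The numbers $1,\alpha_1,\dots,\alpha_k$ are rationally independent, so $t\alpha$ is equidistributed on $\mathbb T^k$ by Weyl's theorem. The map in (2) is continuous almost everywhere, so the empirical law of $s$ converges to the law of $S$. For bounded Lipschitz $g$, the averages of $g(x(t))-\mathbb Eg(x(t))$ tend to zero almost surely by the strong law. A countable convergence-determining family of such $g$ gives the first claim. The second follows by comparing Fourier coefficients, since $na_i+n'a_j=0$ with $i\neq j$ forces $n=n'=0$. ∎

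If source $i$ is non-resonant, the same Fourier argument shows that $S_i$ is independent of the vector of all other sources. Fix $j\ne l$. By (3) and pairwise independence, the support of $((US)_j,(US)_l)$ has an axis-parallel rectangle as its convex hull. This rectangle is the Minkowski sum of a convex set and a segment in direction $(U_{ji},U_{li})$.

If both entries were nonzero, the face of the rectangle exposed by a normal to that segment would be a vertex. But this face contains a translate of the segment. So column $i$ has only one nonzero entry. For a source of $\tilde S$, argue with $U^\top$. ∎

### A.2. Lemma 4.2

Let $K$ be the finite support of $S$, and fix $x_0\in K$. Let $M$ be the additive group generated by $K-x_0$. It is free abelian of finite rank, although it need not be discrete. Let $M_i\subset\mathbb R$ be the group generated by the jumps of $f_i$. Clearly $M\subseteq\prod_iM_i$.

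For each breakpoint $c$ of $f_i$, there is a $\theta$ with $a_i^\top\theta=c$ at which no other source is at a breakpoint, because the $a_l$ are pairwise non-parallel. The values of $S$ on the two sides of $\theta$ differ by that jump times $e_i$. Hence $M=\prod_iM_i$, and $M$ is invariant under $\pi_i=e_ie_i^\top$. Applied to $\tilde S$, the same argument shows that $M$ is invariant under $\tilde\pi_j=u_ju_j^\top$, where $u_j=U^\top e_j$.

On the finite-dimensional real vector space of group homomorphisms $M\to\mathbb R$, define

$$\langle\varphi,\psi\rangle=\operatorname{Cov}\big(\varphi(S-x_0),\psi(S-x_0)\big).$$

This is positive definite, since $K-x_0$ contains $0$ and generates $M$. The maps $\varphi\mapsto\varphi\circ\pi_i$ are idempotents summing to the identity. Their ranges are orthogonal by pairwise independence, so they are orthogonal projections. The same holds for the $\tilde\pi_j$.

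Thus $\varphi\mapsto\varphi\circ\pi_i\tilde\pi_j$ is a product of two orthogonal projections, and its eigenvalues lie in $[0,1]$. It has an integer matrix in the basis dual to a basis of $M$. The product of its nonzero eigenvalues is therefore an integer, so they all equal 1. The homomorphism $\varphi(x)=u_j^\top x$ is an eigenvector with eigenvalue $U_{ji}^2$. Hence $U_{ji}^2\in\{0,1\}$ for all $i,j$. ∎

### A.3. Overlaps Within One Family

**Lemma A.1.** *Let $P,\hat P$ be resonant maps with the same vectors $a_i$. Let $\Psi$ be an analytic local diffeomorphism on a connected open set, with $\hat P\circ\Psi-P$ constant. Then $\Psi$ is affine. If $\hat P=P$, then $(D\Psi)^2=I$.*

*Proof.* Differentiation gives

$$\hat p_i'(a_i^\top\Psi)\,a_i^\top D\Psi=p_i'(a_i^\top\theta)\,a_i^\top .$$

Work in a small ball where none of the scalar factors vanishes. There the gradient of $a_i^\top\Psi$ is parallel to $a_i$. So $a_i^\top\Psi=\sigma_i(a_i^\top\theta)$ for a function $\sigma_i$, and $a_i^\top D\Psi=\sigma_i'a_i^\top$.

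Each $a_i$ belongs to a minimal dependent set, with a relation $\sum_lc_la_l^\top=0$. Multiplying by $D\Psi$ gives $\sum_lc_l\sigma_l'a_l^\top=0$. By minimality, the functions $\sigma_l'(a_l^\top\theta)$ in this relation are all equal. They depend on non-parallel linear forms, so they are constant. Thus each $\sigma_i'$ is a constant $\lambda_i$. It follows that $D\Psi$ is constant on the ball, and hence everywhere.

If $\hat P=P$, analyticity shows that $p_i(\lambda_ix+\beta_i)-p_i(x)$ is constant on $\mathbb R$ for some $\beta_i$. Comparing the suprema of the absolute derivatives gives $|\lambda_i|=1$. Since the $a_i$ span $\mathbb R^k$, we get $(D\Psi)^2=I$. ∎

### A.4. Lemma 4.4

The breakpoints cut the unit cube of $\theta$ values into finitely many open *cells*. On a cell, $S=P(\theta)=(p_i(a_i^\top\theta))_i$ for pieces $p_i$. Let $I$ index the non-constant pieces, and call $r=\dim\operatorname{span}\{a_i:i\in I\}$ the rank of the cell.

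Discard the null set where some $p_i'(a_i^\top\theta)$ with $i\in I$ vanishes. The rest of the cell is covered by countably many open sets, each mapped submersively onto an $r$-dimensional analytic submanifold. We call these submanifolds *sheets*. When $r=k$, we take the maps onto sheets to be injective. The cell's contribution to the law of $S$ is carried by its sheets and is absolutely continuous with respect to $\mathcal H^r$.

We use the fact that the intersection of two $r$-dimensional analytic submanifolds is, up to an $\mathcal H^r$-null set, open in both. This holds because an analytic function on a connected domain vanishes either identically or on a null set.

*Matching the sheets.* Take a sheet $N$ of rank $r\ge1$. Cells of $\tilde S$ of higher rank give $UN$ no mass, and those of lower rank are carried by $\mathcal H^r$-null sets. By (3), $UN$ therefore shares an open part with a sheet of $\tilde S$ of rank $r$. Let $\tilde I$ be the index set of that sheet.

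Every open part of $N$ has affine hull parallel to $\mathbb R^I$. To see this, suppose that $\sum_{i\in I}c_ip_i(a_i^\top\theta)$ is constant on an open set, and hence on $\mathbb R^k$. Write $p_i(x)=\lambda_ix+g_i(x)$ with $g_i$ 1-periodic. Boundedness gives $\sum_ic_i\lambda_ia_i=0$. Pairwise independence then gives $\sum_ic_i^2\operatorname{Var}(g_i)=0$. So $c_i=0$ unless $p_i$ is a ramp. The vectors $a_i$ of the ramps are linearly independent by Assumption 2.5, so the remaining $c_i$ vanish too.

It follows that $U\mathbb R^I=\mathbb R^{\tilde I}$, and irreducibility gives $I=\tilde I=[d]$. The argument is symmetric in the two families. Thus on every cell of either family the source map is constant or is a resonant map, and the two tori have the same dimension $k$. On a connected common part of two sheets, put $\Phi=Q^{-1}\circ UP$.

*Matching the densities.* Let $J_P=\det(DP^\top DP)^{1/2}$. By the area formula, the non-atomic part of the law of $S$ has an $\mathcal H^k$-density $\rho(x)$, equal to the sum of the reciprocal Jacobians over the preimages of $x$ in the non-constant cells. The sum is finite, because non-constant pieces are finite-to-one on bounded intervals.

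For almost every $x=P(\theta)$ in $N$, every sheet through $x$ coincides with $N$ near $x$. Therefore $\rho(P(\theta))J_P(\theta)$ is a finite sum of terms $|\det D\Psi|$, where the $\Psi$ are transition maps between sheets of $S$. By Lemma A.1, these terms are constant on each of the countably many connected overlaps. So, outside a null set, $(\rho\circ P)J_P$ takes countably many values, all positive. The same holds for $(\tilde\rho\circ Q)J_Q$.

Since $U$ is orthogonal, $\tilde\rho(Ux)=\rho(x)$ almost everywhere, and $J_P=(J_Q\circ\Phi)\,|\det D\Phi|$. Hence $\det D\Phi$ takes countably many values outside a null set. One of its level sets has positive measure, so by analyticity it is constant. ∎

### A.5. Proposition 4.5

Write $Q_j(\eta)=q_j(b_j^\top\eta)$. We use three standard facts (see Chirka, 1989).

1. A proper holomorphic map sends an analytic set to an analytic set of no larger dimension. Taking preimages under a holomorphic map with discrete fibers does not increase dimension either.
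2. The complement of an analytic set of complex codimension at least two in a ball is connected and simply connected.
3. A bounded holomorphic function on such a complement extends to the ball.

**Step 1: $\Phi$ extends to a diffeomorphism of $\mathbb R^k$.** This kind of codimension-two argument is familiar from quotient singularities (Prill, 1967).

The maps $P,Q$ extend holomorphically, with bounded derivatives and discrete fibers, to a tube around $\mathbb R^k$. Let $E$ be the set in the tube where at least two of the $q_j'(b_j^\top\eta)$ vanish. It is analytic of codimension at least two. Outside $E$ the matrix $DQ$ is injective, because any $d-1$ of the $b_j$ span.

There is a $\delta>0$ such that every real $\eta_0$ lies in a complex ball $N$, with closure inside the tube, on whose boundary $\|Q-Q(\eta_0)\|\ge\delta$. Locally in $\eta_0$, this follows from discreteness of the fibers. Uniformity follows by compactness, since integer translations change $Q$ by constants. Choose $r>0$ such that, for every real $\theta_0$, we have $\|P-P(\theta_0)\|<\delta/2$ on the complex ball $B$ of radius $r$ about $\theta_0$.

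Consider any real-analytic germ $\Phi$ at a real point $\theta_0$ with $Q\circ\Phi=UP$, and put $\eta_0=\Phi(\theta_0)$. We claim that it extends to $B$. Let $B'$ be the open ball of radius $\delta$ about $Q(\eta_0)$. The map $Q:N\cap Q^{-1}(B')\to B'$ is proper. By fact 1,

$$F=\{\theta\in B:\ UP(\theta)\in Q(E\cap N)\}$$

is analytic of codimension at least two.

Continue $\Phi$ along a path in $B\setminus F$ that starts near $\theta_0$. The identity $Q\circ\Phi=UP$ persists, so the values never reach $\partial N$. Suppose that continuation first fails at a point $\theta_*$ of the path. The preceding values have an accumulation point $\eta_*$ with $Q(\eta_*)=UP(\theta_*)$, so $\eta_*\in N\setminus E$. Near $\eta_*$, the map $Q$ has a holomorphic left inverse $R$. At a suitable earlier point of the path, arbitrarily close to $\theta_*$, the germ of $\Phi$ equals $R\circ UP$. This formula continues $\Phi$ through $\theta_*$, a contradiction.

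By facts 2 and 3, $\Phi$ extends to $B$. It is real on real points by the identity theorem. Since $r$ is uniform, $\Phi$ continues along every path in $\mathbb R^k$, and so extends to all of $\mathbb R^k$. The same applies to $\Phi^{-1}$. By analyticity, the two extensions are mutually inverse and (4) holds everywhere.

**Step 2: $\Phi$ is linear plus periodic.** For $m\in\mathbb Z^k$, put $T_m(\eta)=\Phi(\Phi^{-1}(\eta)+m)$. Then $Q\circ T_m-Q$ is constant. By Lemma A.1, $T_{2m}=T_m\circ T_m$ is a translation. Its translation vector is additive in $m$, so

$$\Phi(\theta+2m)=\Phi(\theta)+2Lm$$

for some matrix $L$. The function $\Phi(\theta)-L\theta$ is bounded and $\Phi$ is onto, so $L$ is invertible. Thus $\Phi$ induces a diffeomorphism $\mathbb R^k/2\mathbb Z^k\to\mathbb R^k/2L\mathbb Z^k$. Its Jacobian is constant, so it preserves the uniform probability measures.

**Step 3: $\Phi$ is affine.** We show that both parametrizations provide harmonic fields. We then use the usual energy proof that a harmonic field is determined by its mean (see Jikov et al., 1994).

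Let $\langle\cdot\rangle$ denote the average over $[0,2]^k$. Fix $v\in\mathbb R^k$ and define the periodic vector field

$$Y(\theta)=v-D\Phi(\theta)^{-1}Lv .$$

The second term is the pullback of a constant field by a map with constant Jacobian, so $\operatorname{div}Y=0$. Also, $\Phi^{-1}(\eta)-L^{-1}\eta$ is periodic. Changing variables gives $\langle(D\Phi)^{-1}\rangle=L^{-1}$, so $\langle Y\rangle=0$.

By orthogonality of $U$,

$$\Gamma:=DP^\top DP=D\Phi^\top\big((DQ^\top DQ)\circ\Phi\big)D\Phi .$$

Consequently $\Gamma Y=\nabla h$, where

$$h(\theta)=\sum_i(a_i^\top v)\int_0^{a_i^\top\theta}p_i'(x)^2\,dx-\sum_j(b_j^\top Lv)\int_0^{b_j^\top\Phi(\theta)}q_j'(x)^2\,dx .$$

Since $\nabla h$ is periodic, $h=c^\top\theta+h_0$ for a vector $c$ and a periodic function $h_0$. Integrating by parts,

$$\big\langle\|DP\,Y\|^2\big\rangle=\langle Y^\top\nabla h\rangle=c^\top\langle Y\rangle-\langle h_0\operatorname{div}Y\rangle=0 .$$

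The matrix $DP$ is injective almost everywhere, so $Y=0$. As $v$ was arbitrary, $D\Phi=L$.

**Step 4: the columns of $U$.** Put $\ell_j=L^\top b_j$. These vectors are pairwise non-parallel. Taking Hessians in coordinate $j$ of (4) gives

$$q_j''(b_j^\top\Phi(\theta))\,\ell_j\ell_j^\top=\sum_lU_{jl}\,p_l''(a_l^\top\theta)\,a_la_l^\top .$$

Multiply by $p_i''(a_i^\top\theta)$ and average. The functions $p_l''(a_l^\top\theta)$ have mean zero and are pairwise independent. Hence $U_{ji}\big(\int_0^1p_i''^2\big)a_ia_i^\top$ is a multiple of $\ell_j\ell_j^\top$. If $p_i$ is not a ramp, the integral is positive, so $U_{ji}\ne0$ forces $\ell_j$ to be parallel to $a_i$. This can hold for only one $j$. ∎

### A.6. Lemma 5.1

For each value $w$, the function $x\mapsto\mathbb P(W=w\mid\chi_i=x)$ is a step function times a convolution of three step functions, up to reflections. It is therefore piecewise polynomial of degree at most two. Cut the circle into finitely many intervals on which all these functions are polynomials.

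Identify each interval affinely with $[-1,1]$. On it, let $b$ be the indicator of $\{\beta\le|x|\le\beta+t\}$, where $\beta\in[0,1-t]$ solves $(\beta+t)^3-\beta^3=t$. A solution exists because $t^3<t<1-(1-t)^3$. Then $\int bg=t\int g$ for $g=1,x,x^2$. Summing over the intervals gives $\mathbb P(b(\chi_i)=1,\,W=w)=t\,\mathbb P(W=w)$ for every $w$. ∎
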